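# Curvelets and Near-Optimal Representations of Planar Shocks: Burgers and Convex Hamilton–Jacobi Flows with C^k Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Curvelets are known to represent sparsely an object that is smooth away from a few smooth edges. Shock fronts are natural candidates for such edges, but a solution with smooth data may carry infinitely many shocks, which bend, merge and fade out. We prove that curvelets remain effective, with no assumption on the shock pattern.

Let $u$ solve the two-dimensional potential Burgers equation, with a compactly supported initial potential of class $C^k$, $k\ge4$. At every time, the sum $u_n^C$ of the $n$ largest terms of its curvelet series obeys

$$\|u-u_n^C\|_{L_2}^2\le C\,n^{-2k/(k+1)}(\log n)^C .$$

The exponent is sharp: over a sufficiently large ball of such data, no tight frame has coefficient tails smaller than $c\,n^{-2k/(k+1)}$. For $C^\infty$ data the rate is $n^{-2+\delta}$ for every $\delta>0$, whereas wavelets give $n^{-1}$ once a shock is present. The upper bound extends to the gradients of viscosity solutions for smooth, strictly convex, superlinear Hamiltonians that are independent of position at infinity.

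**Keywords.** Curvelets, shocks, Hamilton–Jacobi equations, Legendre transform, Monge–Ampère measure, nonlinear approximation.

## 1 Introduction

### 1.1 The Problem of Shocks

Candès and Donoho [3] name two sources of edges: visual scenes and shock fronts. They prove that curvelet thresholding approximates a function which is $C^2$ away from a $C^2$ curve with squared error $O(n^{-2}\log^3n)$. For images, this edge model is a modeling choice. For shocks there is no choice to make, because the equation produces the edges.

The edges it produces do not fit the model. Even $C^\infty$ data can generate infinitely many shocks [13]. Fronts meet at junctions, and they end at points where the derivatives of the solution blow up. Generic solutions have a simple local structure [1], but this gives no estimate in terms of a norm of the data.

We therefore ask: *does smoothness of the data alone guarantee a sparse representation after shocks have formed?*

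### 1.2 The Known Benchmarks

In one dimension the answer is yes. DeVore and Lucier [8] showed that convex conservation laws preserve Besov spaces of arbitrarily high order, namely those that govern nonlinear wavelet approximation. They also showed that this fails in several dimensions [9].

What survives in the plane is bounded variation. It gives a squared $n$-term wavelet error $O(n^{-1})$ [5], and a single shock prevents wavelets from doing better. To our knowledge, no better exponent was known, in any fixed basis or frame, for general solutions of the equations considered here.

### 1.3 A Class of Objects with Shocks

The potential Burgers equation is $u_t+(u\cdot\nabla)u=0$ with $u=\nabla v$, that is, $v_t+\frac12|\nabla v|^2=0$. Its viscosity solution is

$$v(x,t)=\min_{y\in\mathbb R^2}\Big[v_0(y)+\frac{|x-y|^2}{2t}\Big].$$

**Definition 1.1** *Let $\mathcal S^k(A)$ be the set of fields $u=\nabla v(\cdot,1)$, where $v_0$ is supported in $\{|y|\le A\}$ and $\|v_0\|_{C^k}\le A$.*

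The choice $t=1$ is a normalization: $t\,u(\cdot,t)$ is the field at time one with potential $tv_0$.

### 1.4 Sparsity and Nonlinear Approximation

Expand both components of $u$ in the curvelet tight frame of [3]. Let $|\theta|_{(n)}$ be the $n$-th largest coefficient, and let $u_n^C$ be the sum of the $n$ largest terms.

**Theorem 1.2** *Let $k\ge4$ be an integer and $A>0$. There is $C=C(k,A)$ such that, for all $u\in\mathcal S^k(A)$ and $n\ge2$,*

$$|\theta|_{(n)}\le C\,n^{-\frac32+\frac1{k+1}}(\log n)^C,\qquad \|u-u_n^C\|_{L_2}^2\le C\,n^{-\frac{2k}{k+1}}(\log n)^C. \tag{1.1}$$

In particular, for compactly supported $C^\infty$ potentials the coefficients belong to $\ell_p$ for every $p>2/3$, at all times. This is the same range of $p$ as for one smooth edge.

### 1.5 Optimality

The loss in (1.1), relative to $n^{-2}$, cannot be repaired by choosing another frame.

**Theorem 1.3** *For each integer $k\ge4$ there are $A_0,c>0$ with the following property. For every Parseval frame of $L_2(\mathbb R^2;\mathbb R^2)$, every $A\ge A_0$ and every $n\ge1$, the coefficients in that frame obey*

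$$\sup_{u\in\mathcal S^k(A)}\ \sum_{m>n}|\theta|_{(m)}^2\ \ge\ c\,n^{-\frac{2k}{k+1}}.$$

For an orthonormal basis, the sum on the left is the squared error of best $n$-term approximation.

### 1.6 Other Hamiltonians

**Theorem 1.4** *Let $H(x,\xi)$ be $C^\infty$ on $\mathbb R^2\times\mathbb R^2$, superlinear in $\xi$, with $D_\xi^2H>0$, and independent of $x$ for large $|x|$. Let $v$ be the viscosity solution of $v_t+H(x,\nabla v)=0$ with compactly supported data $v_0\in C^k$, $k\ge4$. Then for every $t>0$ the field $\nabla v(\cdot,t)$ obeys (1.1), with a constant depending on $H$, $v_0$, $k$ and $t$.*

### 1.7 Inspiration and Relation to Other Work

Curvelets and shearlets have been applied to *linear* propagation by Smith [14], by Candès and Demanet [2], and by Dahmen et al. [7]. The theorems above concern singularities created by a nonlinear evolution.

We borrow several ideas.

- The scale-by-scale organization, and the use of two derivatives along an edge, come from [3].
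- Replacing the data by polynomials, so that the solution becomes algebraic, is the device of DeVore and Lucier [8] and of Yomdin [16]. We use it with a derivative estimate found in Gromov's account [12].
- Zajíček [17] showed that the singular set of a planar convex function is covered by graphs of differences of convex functions. Section 6 can be read as a quantitative counterpart, with Alexandrov's gradient image as the measuring device.
- Proposition 4.4(b) is a discrete relative of a lemma of Colombini, Jannelli and Spagnolo [6].
- The lower bound combines a random hypercube, as in [18], with the Strichartz inequality [15].

## 2 Curvelets and Convex Potentials

### 2.1 Notation

We use the dyadic frame of [3, Section 2.4]. Fix a large scale $j$, and put $\lambda=2^j$, $b=2^{-j}$. The curvelets at this scale, indexed by $\mu\in M_j$, have the form

$$\gamma_\mu(x)=\lambda^{3/4}\gamma(DR_\vartheta x-l),\qquad D=\operatorname{diag}(\lambda,\sqrt\lambda). \tag{2.1}$$

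The angles $\vartheta$ have spacing $\asymp\sqrt b$, and $l$ runs over a lattice of spacing $\asymp1$. The function $\hat\gamma$ stays in a bounded set of smooth functions supported in $\{c\le|\xi_1|\le C,\ |\xi_2|\le C\}$. We allow $\gamma$ to depend on $j$ and $\vartheta$. The form (2.1) is then preserved by multipliers $\sigma(b\xi)$, with $\sigma$ smooth on the relevant annulus.

Constants depend only on $k$ and $A$. We write $\lesssim$ for an inequality up to a constant, and $\lessapprox$ for one up to a factor $C(\log\lambda)^C$. For a kernel $K$, put $K_b=b^{-2}K(\cdot/b)$. Numerical subscripts on $\psi,\phi,\Phi$ denote derivatives.

### 2.2 The Legendre Transform

Put $\psi(y)=\frac12|y|^2+v_0(y)$ and

$$\phi(x)=\max_y\,[x\cdot y-\psi(y)]=\tfrac12|x|^2-v(x,1).$$

Then $\phi$ is convex, and $u=x-\nabla\phi$ is bounded and supported in a fixed disc. Every maximizer $y$ at $x$ satisfies

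$$y\in\partial\phi(x),\qquad x=\nabla\psi(y),\qquad D^2\psi(y)\ge0. \tag{2.2}$$

Since $D^2\psi$ is bounded, the matrix measure $D^2\phi$ is at least $cI$.

### 2.3 The Local Shock Strength

Let $\omega(x)=c\,2^{-\sqrt{1+|x|^2}}$ have integral one. Every derivative of $\omega$ is $O(\omega)$, and $\omega(x')\le2^{|x-x'|}\omega(x)$. Define

$$\Phi=\omega_b*\phi,\qquad Y=\nabla\Phi,\qquad W=b\,\Delta\Phi .$$

Then $b\lesssim W\lesssim1$ and $W(z)\le2^{\lambda|z-x|}W(x)$. Near an isolated shock, $W$ is comparable to the jump.

**Lemma 2.1** *If $|z-x|\le rb$ and $y\in\partial\phi(z)$, then $|y-Y(x)|\lesssim2^rW(x)$.*

*Proof.* The function $\phi(z')-\phi(z)-y\cdot(z'-z)$ is nonnegative and $|\nabla\omega|\lesssim\omega$. Hence $|Y(z)-y|\lesssim\lambda(\Phi(z)-\phi(z))$.

Let $\bar\phi(\rho)$ be the mean of $\phi$ on the circle of radius $\rho$ about $z$, and let $\Omega(\rho)$ be the mass of $\omega_b$ outside radius $\rho$. Then

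$$\Phi(z)-\phi(z)=\int_0^\infty\Omega\,\bar\phi'\,d\rho,\qquad \Delta\Phi(z)=2\pi\int_0^\infty\rho\,|\omega_b'|\,\bar\phi'\,d\rho .$$

For $\rho\ge b$ we have $\Omega\lesssim b^2\rho|\omega_b'|$. By convexity $\bar\phi'$ is nonnegative and nondecreasing, so in the first integral the range $\rho\le b$ is dominated by $[b,2b]$. Thus $|Y(z)-y|\lesssim W(z)\le2^rW(x)$. Finally, integrating $|D^2\Phi|\le\lambda W$ from $x$ to $z$ gives $|Y(z)-Y(x)|\lesssim2^rW(x)$. ∎

## 3 Where Does the Exponent Come From?

This section is heuristic and is not used in the proofs.

### 3.1 A Count

Since $u$ has bounded variation, the shocks of strength $S$ have total length $O(1/S)$. If their curvature were bounded, they would produce $\sqrt\lambda/S$ coefficients of size $S\lambda^{-3/4}$ at frequency $\lambda$.

A $C^k$ potential can produce that many shocks by means of ripples of length $S$ and height $S^k$. The resulting shocks lie at distance $S^{k-1}$ from one another, so they are resolved only when $\lambda\ge S^{1-k}$. The worst case is equality. It gives $n=S^{-(k+1)/2}$ coefficients of total energy $S^k=n^{-2k/(k+1)}$.

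### 3.2 What a Proof Must Add

The curvature is not bounded. Convexity alone allows a total turning of order $S^{-2}$, and the count needs $S^{-1}$. Most of the convexity of $\phi$ along a shock is, however, common to both sides and bends nothing. We subtract this common part and estimate the Monge–Ampère mass that remains.

Two further points need attention. Weak shocks run into strong ones, and the exponential tail of $\omega$ is chosen to account for these encounters. Also, the regions where $W$ is small contain too many layers to be counted one by one, so we must show that most of them carry little oscillation.

## 4 Architecture of the Proof

Set

$$p=\frac{2k+2}{3k+1}\in(\tfrac23,1),\qquad q=3-\frac2p=\frac2{k+1},$$

and let $h$ be a dyadic number with $h^{k-1}\asymp b$. For a dyadic $s$, write $\bar s=\max(s,h)$.

**Theorem 4.1** *For $u\in\mathcal S^k(A)$, $k\ge4$, we have $\sum_{\mu\in M_j}|\theta_\mu|^p\lessapprox1$.*

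### 4.1 Proof of Theorem 1.2

The field $u$ is bounded and compactly supported. Any fixed number of coarse scales therefore contributes a bounded amount to $\sum|\theta_\mu|^p$. Moreover $|\theta_\mu|\lesssim2^{-3j/4}$, so only $O(\log1/\delta)$ scales contain coefficients larger than $\delta$. Theorem 4.1 gives

$$\#\{\mu:|\theta_\mu|>\delta\}\lesssim\delta^{-p}(\log1/\delta)^C .$$

This is the first bound in (1.1). The second follows from the tight frame inequality $\|u-u_n^C\|^2\le\sum_{m>n}|\theta|_{(m)}^2$. ∎

### 4.2 Shock Fragments

Let $M=2k$ and $K=(\partial_1^M+\partial_2^M)\eta$. Here $\eta$ is a smooth probability density, supported in so small a disc that $\hat K(b\xi)\ne0$ on the spectrum of the curvelets. Put

$$g=\lambda K_b*\phi,\qquad g^*(x)=\sup_{|z-x|\le2b}|g(z)| .$$

Then $g$ is supported in a fixed disc, and $g^*\lesssim W$. Dividing by $\hat K(b\xi)$ shows that the coefficients of either component of $u$ are $\langle g,\tilde\gamma_\mu\rangle$, for a family $\tilde\gamma_\mu$ of the form (2.1). Define the subadditive quantity

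$$[\![G]\!]=\lambda^{3p/4-1/2}\sum_{\mu\in M_j}|\langle G,\tilde\gamma_\mu\rangle|^p .$$

Since $\lambda^{3p/4-1/2}\asymp h^{p-1}$, Theorem 4.1 asserts that $[\![g]\!]\lessapprox h^{p-1}$.

Let $\mathcal D_s$ denote the dyadic squares of side $s$ in a fixed bounded region of the $y$-plane. Here $s$ ranges from $cb$ to a large dyadic constant $s_\infty$. We write $CQ$ for the open concentric dilate of $Q$.

Smooth partitions of unity give $g=\sum_S\sum_{P\in\mathcal D_{\bar S}}(G^1_{S,P}+G^2_{S,P})$, with $S$ dyadic and

$$G^i_{S,P}=g\cdot\chi_1\Big(\frac WS\Big)\,\chi_2\Big(\frac{\Phi_{ii}}{\Delta\Phi}\Big)\,\chi_3\Big(\frac{Y-y_P}{\bar S}\Big). \tag{4.1}$$

Here $y_P$ is the center of $P$. On the support of this *shock fragment* we have $S/2\le W\le2S$, $\Phi_{ii}\ge\Delta\Phi/3$ and $Y\in2P$. For an open square $R$, put

$$U(S,R)=\{x:\ S/C_1<W(x)<C_1S,\ \ Y(x)\in R\}.$$

Fix $C_1$ so that $U_P=U(S,C_1P)$ contains the closed $2b$-neighborhood of the support of (4.1). For fixed $S$, the sets $U_P$ have bounded overlap.

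### 4.3 Three Estimates

Let $Q^*=C_*Q$, where the constant $C_*$ is large enough for the inclusions used below. For $Q\in\mathcal D_s$, set

$$o_Q=s\sup_{Q^*}|D^3\psi|+s^{k-2},\qquad \nu_Q=o_Q+\inf_{Q^*}|D^2\psi|,\qquad \epsilon_Q=o_Q/\nu_Q .$$

Thus $\sup_{Q^*}|D^2\psi|\lesssim\nu_Q\lesssim1$. The number $\epsilon_Q\le1$ measures the relative oscillation of the Hessian, and it increases with $Q$.

The first estimate bounds a fragment by its bending $\mathcal K_P$ and its amplitude $\mathcal A_P$.

**Proposition 4.2** *There are functions $d_Q\ge0$, with $\int d_Q\lessapprox s^2\epsilon_Q$ for $Q\in\mathcal D_s$, such that $[\![G^i_{S,P}]\!]\lessapprox\mathcal K_P^{1-p/2}\mathcal A_P^{p/2}$, where*

$$\mathcal K_P=\bar S(\epsilon_P+\bar S)+\sum_{s\ge S}\ \sum_{Q\in\mathcal D_s}\frac1s\int_{U_P\cap\{Y\in Q\}}d_Q,\qquad \mathcal A_P=\lambda\int_{U_P}(g^*)^q .$$

**Proposition 4.3** *Let $s\ge S$, $R\in\mathcal D_{\bar s}$ and $V=U(S,3C_1R)$. Then*

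$$\lambda|V|\lesssim\nu_R\bar s^2/S,\qquad \lambda\int_V(g^*)^q\lesssim\bar S^{\,q-1}\nu_R\bar s^2 .$$

*If $x\in V$ and $Y(x)\in Q\in\mathcal D_s$, then $\nu_Q\gtrsim b/s$.*

**Proposition 4.4** *(a) Let $s\le r$, $R\in\mathcal D_r$, and fix $c>0$. The sum of $\epsilon_Q$ over the squares $Q\in\mathcal D_s$ with $Q\subset R$ and $\nu_Q\ge cr^{k-2}$ is $\lessapprox(r/s)\epsilon_R$.*

*(b) $\sum_{Q\in\mathcal D_s}\epsilon_Q\sqrt{\nu_Q}\lessapprox1/s$.*

### 4.4 Proof of Theorem 4.1

Fix $S$. Split $\mathcal K_P$ into terms $\mathcal K_{P,s,R}$, according to $s$ and to the square $R\in\mathcal D_{\bar s}$ containing $Q$. Assign the term $\bar S(\epsilon_P+\bar S)$ to $s=S$, $R=P$. We claim that

$$\sum_P\mathcal K_{P,s,R}\lessapprox\bar s(\epsilon_R+\bar s).$$

For $s\ge h$ this follows from the bound on $\int d_Q$. For $s<h$, only squares with $\nu_Q\gtrsim b/s\gtrsim h^{k-2}$ contribute, and Proposition 4.4(a) applies with $r=h$.

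If $\mathcal K_{P,s,R}\ne0$, then $U_P\subset U(S,3C_1R)$. Hölder's inequality and Proposition 4.3 bound the contribution of the scale $s$ to $\sum_P\mathcal K_P^{1-p/2}\mathcal A_P^{p/2}$, up to logarithms, by

$$\bar S^{\,p-1}\,\bar s^{\,1+p/2}\sum_{R\in\mathcal D_{\bar s}}(\epsilon_R+\bar s)^{1-p/2}\nu_R^{p/2}.$$

Since $p>2/3$, we have $\nu_R^{p/2}\lesssim(\sqrt{\nu_R})^{1-p/2}$. There are $O(\bar s^{-2})$ squares $R$. By Hölder's inequality and Proposition 4.4(b), the last sum is $\lessapprox\bar s^{-p}\,\bar s^{-(1-p/2)}$.

The contribution is therefore $\lessapprox\bar S^{\,p-1}\le h^{p-1}$. There are $O(\log^2\lambda)$ pairs $(S,s)$. ∎

## 5 Curvelet Analysis of Thin Strips

In this section $\|\cdot\|$ denotes the total mass of a function or measure.

### 5.1 Needles

**Lemma 5.1** *Let $b\le a\le2\sqrt b$. Suppose $G$ is supported in a rectangle of length $O(a)$ in the direction $\tau$ and of width $O(b)$. If $\|G\|\lesssim\alpha ab$ and $\|\partial_\tau^2G\|\lesssim\alpha b/a$, then*

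$$[\![G]\!]\lesssim(\alpha^qa)^{p/2}(\alpha b/a)^{1-p/2}.$$

*When $a=b$, the hypothesis on $\partial_\tau^2G$ is not needed.*

*Proof.* Take $\alpha=1$. Consider the curvelets whose long axis makes an angle $\vartheta\in[0,\pi/2]$ with $\tau$, and put $T=1+a\vartheta/b$.

In the rescaled coordinates of (2.1), the rectangle meets $O(T)$ unit squares. A measure of mass $m$ in one such square has coefficients of $\ell_p$ norm $O(\lambda^{3/4}m)$, by rapid decay. By Hölder's inequality, this orientation contributes at most $CT^{1-p}(\lambda^{3/4}ab)^p$ to the sum of $p$-th powers.

If $T$ is large, then $\vartheta\gg\sqrt b$, and $|\tau\cdot\xi|\asymp\lambda\vartheta$ on the spectrum. Hence $\tilde\gamma_\mu=(\lambda\vartheta)^{-2}\partial_\tau^2\gamma'_\mu$, where $\gamma'_\mu$ again has the form (2.1). Two integrations by parts replace the mass $ab$ by $abT^{-2}$.

Every orientation thus contributes $O(T^{1-3p}(\lambda^{3/4}ab)^p)$. As $3p-1>1$, the sum of $T^{1-3p}$ over orientations is $O(\sqrt b/a)$. This gives $[\![G]\!]\lesssim a^{p-1}b^{1-p/2}$, as claimed. ∎

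### 5.2 Straight Strips

For a function $G$, put $\alpha_G(t)=\sup\{|G(x)|:|x_2-t|\le b\}$.

**Lemma 5.2** *Let $\tau=(\tau_1,1)$ with $|\tau_1|\le2$. Suppose $G$ is continuous and supported within $O(b)$ of a line parallel to $\tau$, over an $x_2$-interval of length at most $2\sqrt b$. Then*

$$[\![G]\!]\lessapprox\|\partial_\tau^2G\|^{1-p/2}\Big(\int\alpha_G^q\Big)^{p/2}.$$

*Proof.* Shear so that $\partial_\tau=\partial_2$. Let $\Pi_a$ be piecewise linear interpolation in $x_2$ on the grid $t_0+a\mathbb Z$, for $a=b,2b,\dots,a_{\max}$, where $\sqrt b\le a_{\max}<2\sqrt b$. Write

$$G=\Pi_{a_{\max}}G+\sum_{a<a_{\max}}(\Pi_a-\Pi_{2a})G+(G-\Pi_bG).$$

Each term of the middle sum consists of pieces $c_J(x_1)\Lambda_J(x_2)$. Here $\Lambda_J$ is the hat function on an interval $J$ of length $2a$, and $c_J$ is a multiple of a second difference of $G$. Let $m_J$ be the mass of $\partial_\tau^2G$ over $J$. Lemma 5.1 applies to this piece with

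$$\alpha=\lambda\|c_J\|\lesssim\min\Big(\max_{\text{nodes of }J}\alpha_G,\ \frac{a\,m_J}b\Big).$$

The same bound holds for the $O(1)$ hat functions in $\Pi_{a_{\max}}G$, with $m_J$ the total mass, because $G$ vanishes outside an interval of length $2\sqrt b$. It also holds for the restriction of $G-\Pi_bG$ to each grid interval, to which the case $a=b$ of Lemma 5.1 applies.

By Hölder's inequality, each level contributes at most

$$C\,\|\partial_\tau^2G\|^{1-p/2}\Big(a\sum_{t\in t_0+a\mathbb Z}\alpha_G(t)^q\Big)^{p/2}.$$

Average over $t_0\in[0,a_{\max}]$ and sum over the $O(\log\lambda)$ levels. ∎

### 5.3 Curved Strips

**Lemma 5.3** *Let $I$ be a bounded open interval. Let $X\in C^2(I)$, and let $\kappa$ be a measurable function with $1\le\kappa\lesssim\lambda$. Assume $|X'|\le2$ and $|X''|\lesssim\kappa$. Suppose $G\in C^2$ has compact support in $\{x_2\in I,\ |x_1-X(x_2)|\le b\}$, that $|G|\lesssim S$, and that for all vectors $w$*

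$$|\partial_w^2G|\lesssim S\lambda\big(\lambda(w_1-X'(x_2)w_2)^2+\kappa(x_2)w_2^2\big). \tag{5.1}$$

*Then $[\![G]\!]\lessapprox(S\int_I\kappa)^{1-p/2}(\int\alpha_G^q)^{p/2}$.*

*Proof.* Write $\kappa(J)=\int_J\kappa$. Starting from the left endpoint, cut $I$ into intervals with $|J|\kappa(J)=b$, leaving a last interval with $|J|\kappa(J)\le b$. All lengths are at most $\sqrt b$, and all but the last are $\gtrsim b$.

Let $\Lambda_i$ be the piecewise linear partition of unity with knots $t_i$ at the left endpoints. The last $\Lambda_i$ equals one on the last interval. Put $G_i=\Lambda_i(x_2)G$ and $\tau=(X'(t_i),1)$.

On an interval $J$ adjacent to $t_i$ we have $|X'-X'(t_i)|\lesssim\kappa(J)$. The strip therefore stays within $O(b)$ of the tangent line at $t_i$. By (5.1), the mass of $\partial_\tau^2G$ over $J$ is

$$\lesssim S\big(\lambda|J|\kappa(J)^2+\kappa(J)\big)\lesssim S\kappa(J).$$

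Derivatives of $\Lambda_i$ occur only for intervals with $|J|\kappa(J)=b$. Use $\int_J|f'|\lesssim\sup_J|f|+|J|\int_J|f''|$ on lines parallel to $\tau$. The terms containing these derivatives then have mass $\lesssim Sb/|J|+S\kappa(J)\lesssim S\kappa(J)$.

Hence $\sum_i\|\partial_\tau^2G_i\|\lesssim S\kappa(I)$. The supports of the functions $\alpha_{G_i}\le\alpha_G$ have bounded overlap. Lemma 5.2 and Hölder's inequality finish the proof. ∎

## 6 The Bending of Shocks

### 6.1 Removing the Common Convexity

Let $e\in\{e_1,e_2\}$ and $E=e\otimes e$, and write $E_2=e_2\otimes e_2$. Let $c_1$ be the mass of $\omega$ on the unit disc, and put $c_0=c_1/20$.

For a square $Q$, let $Q^\sharp=C_\sharp Q$, with $C_\sharp$ fixed in Section 6.2 by means of Lemma 2.1. We take $C_*$ much larger than $C_\sharp/c_0$. Define the open set $\Omega_Q=\{x:\partial\phi(x)\subset Q^\sharp\}$.

Call $Q$ *uniform* if $\epsilon_Q\le\epsilon_0$. The constant $\epsilon_0$ is so small that the oscillation of $D^2\psi$ on $Q^*$ is then at most $\frac1{10}\inf_{Q^*}|D^2\psi|$. Call a pair $(e,\beta)$ *admissible* for $Q$ in either of two cases:

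- $Q$ is not uniform, and $\beta=0$;
- $Q$ is uniform, and $\beta^{-1}=\sup_{Q^*}\psi_{ee}\ge\frac{c_0}2\sup_{Q^*}|D^2\psi|$.

**Lemma 6.1** *(a) Suppose $\sigma>0$, $\sigma\ge\sup_{Q^*}\psi_{ee}$ and $\sigma\ge\frac{c_0}2\sup_{Q^*}|D^2\psi|$. Then $\nabla\phi(x)-\sigma^{-1}Ex$ is monotone on $\Omega_Q$. In particular, $D^2\phi\ge\sigma^{-1}E$ there.*

*(b) Let $(e,\beta)$ be admissible for $Q\in\mathcal D_s$. Let $\varrho$ be a smooth probability density supported in $\bar B(0,\rho)$, and let $V=\{x:\bar B(x,\rho)\subset\Omega_Q\}$. Then $\varrho*D^2\phi-\beta E\ge0$ on $V$, and*

$$\int_V\det(\varrho*D^2\phi-\beta E)\lesssim s^2\epsilon_Q .$$

*Proof.* (a) Let $x,x'\in\Omega_Q$ be points of differentiability, with gradients $y,y'$. Put $t=e\cdot(x'-x)/\sigma$. By (2.2), $|t|\le(2/c_0)\operatorname{diam}Q^\sharp$, so $y+te\in Q^*$. Testing the maximum that defines $\phi(x')$ at $y+te$ gives

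$$\phi(x')\ge\phi(x)+y\cdot(x'-x)+\frac{(e\cdot(x'-x))^2}{2\sigma}.$$

Add the inequality obtained by exchanging $x$ and $x'$.

(b) The smooth map $F=\varrho*(\nabla\phi-\beta Ex)$ is monotone on the open set $V$. It is injective where $DF>0$. Indeed, if $F(x)=F(x')$ with $x\ne x'$ and $DF(x)>0$, monotonicity fails for the pair $x+t(x'-x)$, $x'$ when $t>0$ is small. So the integral is at most $|F(V)|$.

By (2.2), $F(V)$ lies in the convex hull of

$$\{y-\beta\,\partial_e\psi(y)\,e:\ y\in Q^\sharp\}.$$

If $\beta=0$, this hull has area $O(s^2)$, and $\epsilon_Q>\epsilon_0$. Otherwise take $e=e_2$. On $Q^\sharp$ we have $|1-\beta\psi_{22}|\lesssim\epsilon_Q$, and $\beta\psi_{12}$ oscillates by $O(\epsilon_Q)$. Hence $y_2-\beta\psi_2(y)$ is within $O(s\epsilon_Q)$ of an affine function of $y_1$. The hull therefore lies in a parallelogram of area $O(s^2\epsilon_Q)$. ∎

Put $L=20j$. Choose smooth even functions $\eta_r$ with $1_{B(0,r)}\le\eta_r\le1_{B(0,r+1)}$, for $r=1,2,\dots$. Define $d_Q$ as the sum of the functions $1_V\det(\varrho*D^2\phi-\beta E)$ over the admissible pairs and over $r\le L$, with $\varrho$ proportional to $\eta_r(\cdot/b)$ and $\rho=(r+1)b$. Then $\int d_Q\lessapprox s^2\epsilon_Q$.

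### 6.2 A Pointwise Estimate

**Lemma 6.2** *Let $x\in U_P$ with $\Phi_{11}(x)>\Delta\Phi(x)/5$. There are a number $\beta\ge0$ and a positive semidefinite matrix measure $\mathcal N$, both depending on $x$, with the following properties. Write $\mathsf H=\omega_b*\mathcal N(x)$.*

1. *$-\mathcal N\le D^2\phi-\beta E_2\le\mathcal N$.*
2. *$\mathsf H-D^2\Phi(x)$ is a multiple of $E_2$, and $\operatorname{tr}\mathsf H\lesssim\lambda S$.*
3. *$\beta\lesssim\det D^2\Phi(x)/\Phi_{11}(x)\lesssim\lambda S$, and $\beta\,|D^2\psi(Y(x))|\lesssim1$.*
4. *If $Q(s)\in\mathcal D_s$ is the square containing $Y(x)$, then*

$$\det\mathsf H\lessapprox\sum_{s\ge S}\frac Ss\,d_{Q(s)}(x)+b^{10}.$$

*Proof.* For $r\le L$, let $Q_r=Q(\min(2^{r-1}S,s_\infty))$. By Lemma 2.1 and the boundedness of $u$, we can fix $C_\sharp$ so that $\bar B(x,(r+1)b)\subset\Omega_{Q_r}$.

*Choice of direction.* Let $\nu=\sup_{Q_1^*}|D^2\psi|$. We are in the *main case* if $Q_1$ is uniform and $\sup_{Q_1^*}\psi_{22}\ge c_0\nu$; we then take $e=e_2$. In all other cases we take $e=e_1$.

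Suppose $Q_1$ is uniform but $\sup_{Q_1^*}\psi_{22}<c_0\nu$. Since $D^2\psi\ge0$ at a maximizer, $\sup_{Q_1^*}\psi_{11}\ge\nu/2$. Lemma 6.1(a) gives $D^2\Phi(x)\ge c_1(c_0\nu)^{-1}E_2$. Together with $\Phi_{11}>\Delta\Phi/5$, this yields

$$\frac{\det D^2\Phi}{\Delta\Phi}\ge\frac{c_1}{5c_0\nu}=\frac4\nu,\qquad\text{hence}\qquad D^2\Phi(x)\ge\frac4\nu I. \tag{6.1}$$

Now let $\beta_r=1/\sup_{Q_r^*}\psi_{ee}$ if $r\le L$ and $Q_r$ is uniform, and let $\beta_r=0$ otherwise. The sequence $\beta_r$ is nonincreasing, and $(e,\beta_r)$ is admissible for $Q_r$ when $r\le L$.

*Summing over radii.* The matrices

$$N_r=\lambda^2\int\eta_r\Big(\frac{z-x}b\Big)\,(D^2\phi-\beta_rE)(dz)$$

are positive semidefinite and increase with $r$. Put $\mathsf N=\sum_rr2^{-r}N_r$. The mixed determinant of $N_r$ and $N_{r'}$ is at most $\det N_{r'}$ when $r\le r'$. Therefore

$$\det\mathsf N\lesssim\sum_rr2^{-r}\det N_r\lessapprox\sum_{s\ge S}\frac Ss\,d_{Q(s)}(x)+b^{10}. \tag{6.2}$$

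For the terms with $r>L$ we used the crude bound $|N_r|\lesssim\lambda^2r^2$.

Let $\tilde\beta(z)=\beta_r$ on the shell $(r-1)b\le|z-x|<rb$. Consider the positive semidefinite measures

$$\mathcal N'=D^2\phi-\tilde\beta E,\qquad \mathcal N''=(\beta_1-\tilde\beta)E .$$

On the $r$-th shell, $\omega_b(x-\cdot)\lesssim\lambda^22^{-r}$. Also $(\beta_1-\beta_r)E\lesssim N_r$, because $D^2\phi\ge\beta_1E$ on $B(x,b)$. It follows that

$$\omega_b*(\mathcal N'+\mathcal N'')(x)\lesssim\mathsf N .$$

*Conclusion.* In the main case, take $\beta=\beta_1$ and $\mathcal N=\mathcal N'+\mathcal N''$. Property 1 holds because $D^2\phi-\beta E_2=\mathcal N'-\mathcal N''$. Properties 2 and 3 follow from $D^2\Phi(x)\ge c_1\beta E_2$ and $\beta\le1/(c_0\nu)$.

In the other cases, take $\beta=0$ and $\mathcal N=D^2\phi$. Either $\tilde\beta=0$, or $\tilde\beta\le2/\nu$ and (6.1) holds. In both situations $\mathsf H\le2\,\omega_b*\mathcal N'(x)$.

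Thus $\mathsf H\lesssim\mathsf N$ in every case, and (6.2) gives property 4. ∎

### 6.3 Proof of Proposition 4.2

By symmetry we treat $G=G^1_{S,P}$. Let $U'=U_P\cap\{\Phi_{11}>\Delta\Phi/5\}$, so that $\Phi_{11}\asymp\lambda S$ on $U'$. Put $m=\det\mathsf H/\Phi_{11}$. By property 2,

$$w\cdot\mathsf Hw=\Phi_{11}\Big(w_1+\frac{\Phi_{12}}{\Phi_{11}}w_2\Big)^2+m\,w_2^2,\qquad m\lesssim\lambda S. \tag{6.3}$$

*Derivative bounds.* Let $F$ be one of $g$, $b\Phi_{11}$, $b\Phi_{22}$, $Y_1$, $Y_2$. Each has the form $F=\mathsf k_b*\nabla\phi$, where $\mathsf k$ is a vector field with $|\mathsf k|+|\nabla\mathsf k|\lesssim\omega$. Its second component has integral zero, except when $F=Y_2$.

In particular $|\nabla F|\lesssim\lambda W$. So $U'$ contains a $cb$-neighborhood of $\operatorname{supp}G$.

Let $x\in U'$ and $|z-x|\le b$. We have

$$\partial_w^2F=\lambda(\operatorname{div}\mathsf k)_b*(\partial_w^2\phi-\beta w_2^2),\qquad \partial_wF=\mathsf k_b*(D^2\phi\,w).$$

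Property 1 and the Cauchy–Schwarz inequality give

$$|\partial_w^2F(z)|\lesssim\lambda\,w\cdot\mathsf Hw,\qquad |\partial_wF(z)|^2\lesssim\lambda S\,w\cdot\mathsf Hw+\beta^2w_2^2. \tag{6.4}$$

Here $\mathsf H$ and $\beta$ are those of the point $x$. The last term is present only for $F=Y_2$.

*Slicing along level curves.* Let $\zeta$ be smooth, supported in $[-1,1]$, with $\sum_l\zeta(\cdot-l)=1$. For a small constant $c'$ and $t\in[0,1]$, split $G$ into the functions

$$G_l=G\cdot\zeta\Big(\frac{Y_1}{c'S}-l-t\Big),\qquad l\in\mathbb Z .$$

Since $\Phi_{11}\ge c$, the level set $\{Y_1=c'S(l+t)\}$ is a smooth graph $x_1=X(x_2)$. If $c'$ is small, each point of $\operatorname{supp}G_l$ lies within horizontal distance $b$ of a point of this graph whose distance to the complement of $U'$ is $\gtrsim b$.

So $G_l$ splits into smooth pieces, one for each arc of the graph in $U'$. Every arc that carries a nonzero piece has length $\gtrsim b$.

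On an arc, $X'=-\Phi_{12}/\Phi_{11}$, so $|X'|\le2$. With $\tau=(X',1)$ we have $X''=-\partial_\tau^2Y_1/\Phi_{11}$. By (6.3) and (6.4), $|X''|\lesssim m/S$. The same two formulas and the chain rule show that each piece satisfies (5.1), where $\kappa$ is the value on the arc of

$$\kappa=1+\frac mS+\frac{b\beta^2}{\bar S^2}\lesssim\lambda .$$

*Summation.* The $2b$-neighborhoods of the supports of the pieces lie in $U_P$ and have bounded overlap. The integrals $\int\alpha^q$ of the pieces therefore add up to $O(\mathcal A_P)$. By the change of variables $x\mapsto(Y_1,x_2)$, we may choose $t$ so that

$$\sum_{\rm arcs}\int\kappa\,dx_2\lesssim\lambda\int_{U'}\kappa\,dx .$$

By Lemma 5.3 and Hölder's inequality, it remains to show that $S\lambda\int_{U'}\kappa\lessapprox\mathcal K_P$. We take the three terms of $\kappa$ in turn.

The first contributes $S\lambda|U_P|\lesssim\bar S^2$, by the first bound of Proposition 4.3.

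The second contributes $\lambda\int_{U'}m\asymp S^{-1}\int_{U'}\det\mathsf H$. By property 4, this is $\lessapprox\mathcal K_P$.

For the third, $\nabla\Phi$ is injective and maps $U_P$ into $C_1P$. Property 3 then bounds the contribution by a constant times

$$\frac b{\bar S^2}\,\sup_{U'}\beta\int_{U_P}\det D^2\Phi\lesssim b\sup_{U'}\beta .$$

If $\epsilon_P\ge\frac12$, then $b\beta\lesssim S\lesssim\bar S\epsilon_P$. If $\epsilon_P<\frac12$, then $|D^2\psi|\ge\nu_P/2$ on $P^*$. In that case $b\beta\lesssim b/\nu_P\lesssim\bar S^{\,k-1}/\nu_P\le\bar S\epsilon_P$. ∎

## 7 Using the Smoothness of the Data

### 7.1 Proof of Proposition 4.3

By Lemma 2.1, the maximizers at points of $V$ lie in $R^*$. Hence $\operatorname{diam}V\lesssim\nu_R\bar s$, by (2.2). On each horizontal line, $Y_1$ is increasing, and its values on $V$ lie in an interval of length $O(\bar s)$. The same holds for $Y_2$ on vertical lines. Therefore

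$$\lambda S|V|\lesssim\int_V\Delta\Phi\lesssim\nu_R\bar s^2,$$

which is the first bound.

Similarly, if $Y(x)\in Q$, then $B(x,b)\subset\nabla\psi(Q^*)$. This gives $\nu_Q\gtrsim b/s$.

If $S\ge h$, the second bound follows from the first, because $g^*\lesssim S$ on $V$. Suppose $S<h$. We claim that for dyadic $r\in[S,h]$ and a large constant $C$,

$$\lambda\,|V\cap\{g^*>C\lambda r^k\}|\lesssim\frac{\nu_R\bar s^2}r\Big(\frac hr\Big)^{1/2}. \tag{7.1}$$

Split $V$ into $O((\bar s/r)^2)$ parts, according to the dyadic square of side $r$ containing $Y$. For one such part $V'$, all maximizers at points within $3b$ of $V'$ lie in a closed square $T\subset R^*$ of side $O(r)$. In particular $\operatorname{diam}V'\lesssim\nu_Rr$.

Let $\pi$ be the Taylor polynomial of $\psi$ of degree $k-1$ at the center of $T$, and put

$$\varphi(x)=\max_{y\in T}\,[x\cdot y-\pi(y)].$$

Then $|\phi-\varphi|\lesssim r^k$ within $3b$ of $V'$, and $\nabla\varphi\in T$ almost everywhere.

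The functions $\varphi$ form a semialgebraic family, with the coefficients of $\pi$ and the corners of $T$ as parameters. By smooth cell decomposition [10], there is a closed semialgebraic set $Z$, of dimension at most one and of complexity bounded in terms of $k$, with the following property. On each component of its complement, $\varphi$ is $C^{M+1}$, and each of $\partial_i^M\varphi$, $\partial_i^{M+1}\varphi$ ($i=1,2$) has constant sign or vanishes.

Let $d=\operatorname{dist}(x,Z)$. On one of the two segments of length $d/2$ from $x$ in the directions $\pm e_i$, the function $|\partial_i^M\varphi|$ is at least its value at $x$. Taking a difference of order $M-1$ of $\partial_i\varphi$ along that segment gives

$$|\partial_i^M\varphi(x)|\lesssim r\,d^{1-M}.$$

Recall that $M=2k$. At points where $d\ge b(h/r)^{1/2}+2b$ we obtain

$$|\lambda K_b*\varphi|\lesssim r(r/h)^{k-1}\asymp\lambda r^k .$$

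Hence the points of $V'$ with $g^*>C\lambda r^k$ lie within $O(b(h/r)^{1/2})$ of $Z$.

The $\delta$-neighborhood of such a set $Z$ meets a disc of radius $\rho$ in area $O(\rho\delta)$, with a constant depending only on the complexity [16]. Taking $\rho\asymp\nu_Rr$ and summing over the parts $V'$ proves (7.1).

On $V$ we have $g^*\lesssim h\asymp\lambda h^k$. Decompose $V$ by the size of $g^*$. Use (7.1), and use the bound on $|V|$ where $g^*\le C\lambda S^k$. This gives

$$\lambda\int_V(g^*)^q\lesssim h^{q-1}\nu_R\bar s^2\sum_{r\le h}(r/h)^{kq-3/2}.$$

The series converges, because $kq=2k/(k+1)\ge8/5$. ∎

### 7.2 Proof of Proposition 4.4

(a) We have $o_Q\le(s/r)o_R$. If $\epsilon_R\le\frac12$, then $\nu_Q\ge\nu_R/2$. Summing over the $(r/s)^2$ squares gives the claim.

If $\epsilon_R>\frac12$, let $\nu=r^{k-2}$, and let $\pi$ be the matrix-valued Taylor polynomial of $D^2\psi$ of degree $k-3$ at the center of $R$. On $R^*$,

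$$|D^2\psi-\pi|\lesssim\nu,\qquad |D^3\psi-\nabla\pi|\lesssim\nu/r .$$

For the squares under consideration, $\nu_Q\gtrsim\nu+\sup_Q|\pi|$. By equivalence of norms on polynomials,

$$\epsilon_Q\lesssim\frac1s\int_Q\frac{|\nabla\pi|}{\nu+|\pi|}+\frac sr .$$

Each entry of $\pi$ has boundedly many intervals of monotonicity on each line. The integral over $R$ is therefore $O(r\log\lambda)$. Summing over $Q$ proves (a).

(b) The squares with $\nu_Q\le s^2$ contribute $O(1/s)$. For the squares with $\nu_Q\asymp\nu>s^2$, choose a dyadic $r\ge s$ with $r\asymp\sqrt\nu$. Since $k\ge4$, we have $r^{k-2}\lesssim\nu$. By (a), these squares contribute

$$\lessapprox r^{-2}\cdot(r/s)\cdot\sqrt\nu\asymp1/s .$$

There are $O(\log\lambda)$ dyadic values of $\nu$. ∎

This completes the proofs of Theorems 4.1 and 1.2.

## 8 Lower Bounds for Tight Frames

We prove Theorem 1.3. Let $(\gamma_\mu)$ now be an arbitrary Parseval frame of $L_2(\mathbb R^2;\mathbb R^2)$.

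### 8.1 Trains of Curved Fronts

Let $s$ be small, and put $b=s^{k-1}$, $\lambda=1/b$ and $N=\lfloor1/(10s)\rfloor$. Fix a nonzero $\rho\in C_c^\infty(0,1)$ with $\int\rho=0$ and $|\rho'|\le\frac12$. For signs $\varsigma\in\{\pm1\}^N$, define the convex function $\Gamma_\varsigma$ by $\Gamma_\varsigma(0)=0$ and

$$\Gamma_\varsigma'(bz)=s\Big(z+\sum_{i=0}^{N-1}\varsigma_i\rho(z-i)\Big).$$

The derivative of its Legendre transform $\Gamma_\varsigma^*$ is the inverse function of $\Gamma_\varsigma'$. Hence $\Gamma_\varsigma^*$ is bounded in $C^k[-1,1]$, uniformly in $s$ and $\varsigma$. Also $|\Gamma^*_\varsigma-\Gamma^*_{-\varsigma}|\lesssim s^k$.

For $a\in[0,\frac14]^3$, let $X_a(z)=a_0+a_1z+a_2z^2$. For $|y|\le1$, put

$$\psi^0(y)=\Gamma_\varsigma^*(y_1)+\max_z\big[zy_2+y_1X_a(z)-\tfrac12z^2\big]-1 .$$

The maximum is a rational function of $y$ whose denominator is bounded below. Let $\psi=\chi\psi^0+(1-\chi)\frac12|y|^2$, where $\chi$ is a smooth cutoff with values in $[0,1]$, supported in the unit disc and equal to one for $|y|\le\frac12$. This defines a field $u^{\varsigma,a}\in\mathcal S^k(A_0)$.

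Consider the band where $|x_2|\le\frac1{10}$ and $0\le x_1-X_a(x_2)\le Nb$. We claim that on this band

$$\phi(x)=\Gamma_\varsigma(x_1-X_a(x_2))+\tfrac12x_2^2+1 .$$

Indeed, the right side bounds $x\cdot y-\psi^0(y)$, as one sees by taking $z=x_2$. It also bounds $x\cdot y-\frac12|y|^2$. It is attained at $y_1=\Gamma'_\varsigma(x_1-X_a(x_2))$, $y_2=x_2-y_1X_a'(x_2)$, where $\chi=1$.

Let $f=u^{-\varsigma,a}-u^{\varsigma,a}$. This is the gradient of a compactly supported function of size $O(s^k)$ whose Laplacian has bounded mass. Integration by parts gives $\|f\|_{L_2}\lesssim s^{k/2}$.

Fix a nonzero $\chi_0\ge0$ in $C_c^\infty(-\frac1{10},\frac1{10})$, and put

$$T(x)=(Nb)^{-1/2}\chi_0(x_2)\sum_i\varsigma_i\,\rho\big(\lambda(x_1-X_a(x_2))-i\big)\,e_1 .$$

Then $\|T\|_{L_2}\asymp1$, and the formula for $\phi$ gives

$$\langle f,T\rangle\asymp s\sqrt{Nb}\asymp s^{k/2}. \tag{8.1}$$

### 8.2 A Sixth Moment

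Choose $\varsigma$ and $a$ independently and uniformly at random. We claim that for every $\gamma\in L_2$,

$$\mathbb E|\langle T,\gamma\rangle|^6\lesssim N^{-2}b^3\|\gamma\|_{L_2}^6. \tag{8.2}$$

Let $\mathsf c(a)$ be the inner product of $\gamma$ with $\chi_0(x_2)\rho(\lambda(x_1-X_a(x_2)))e_1$. Put

$$J(a_1,a_2)=\int_{\mathbb R}\big(|\mathsf c|^2+b^2|\partial_{a_0}\mathsf c|^2\big)\,da_0 .$$

The Strichartz inequality [15] states that $\int F(z)e^{i(t_1z+t_2z^2)}dz$ has norm $O(\|F\|_{L_2})$ in $L_6(dt_1dt_2)$. Apply Plancherel's theorem in $a_0$, then Minkowski's inequality, and then this estimate at each frequency $\xi$ of the variable $x_1$. The result is

$$\|J\|_{L_3}\lesssim b^2\sup_\xi\big[(1+b^2\xi^2)\,|\hat\rho(b\xi)|^2\,|\xi|^{-2/3}\big]\,\|\gamma\|^2\lesssim b^{8/3}\|\gamma\|^2 .$$

The last step uses $\hat\rho(0)=0$.

Let $\Sigma=\sum_{i<N}|\mathsf c(a_0+ib,a_1,a_2)|^2$. The one-dimensional Sobolev inequality gives $\Sigma\lesssim\lambda J$, and clearly $\int\Sigma\,da_0\le NJ$. By Khintchine's inequality,

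$$\mathbb E|\langle T,\gamma\rangle|^6\lesssim(Nb)^{-3}\,\mathbb E\Sigma^3\lesssim(Nb)^{-3}N\lambda^2b^8\|\gamma\|^6,$$

which is (8.2).

### 8.3 Proof of Theorem 1.3

Let $\delta>0$ be small. The fields $T$ are supported in a fixed square and satisfy $\|\nabla T\|_{L_2}\lesssim\lambda$. Averaging over a grid of mesh $c\delta b$ in that square gives an orthogonal projection $\Pi$, of rank $O(\delta^{-2}\lambda^2)$, with $\|T-\Pi T\|\le\delta$ for all $\varsigma$ and $a$.

Since the frame is Parseval,

$$\sum_\mu\|\Pi\gamma_\mu\|^6\le\sum_\mu\|\Pi\gamma_\mu\|^2=\operatorname{rank}\Pi .$$

Apply (8.2) to each $\Pi\gamma_\mu$ and sum. Some choice of $\varsigma,a$ then satisfies

$$\sum_\mu|\langle\Pi T,\gamma_\mu\rangle|^6\lesssim\delta^{-2}N^{-2}b\asymp\delta^{-2}s^{k+1}.$$

Take $s=c(\delta)\,n^{-2/(k+1)}$ with $c(\delta)$ small. By Hölder's inequality, any $2n$ coefficients of $T$ have $\ell_2$ norm at most $2\delta$.

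Let $\Lambda$ be the union of the index sets of the $n$ largest coefficients of $u^{\varsigma,a}$ and of $u^{-\varsigma,a}$. Parseval's identity and (8.1) give

$$s^{k/2}\lesssim\delta\|f\|_{L_2}+\Big(\sum_{\mu\notin\Lambda}|\langle f,\gamma_\mu\rangle|^2\Big)^{1/2}.$$

Fix $\delta$ so small that the first term on the right can be absorbed. One of the two fields then has coefficient tail $\gtrsim s^k\asymp n^{-2k/(k+1)}$. ∎

## 9 Reduction of Convex Hamiltonians to Burgers' Equation

We prove Theorem 1.4 by showing that a multiple of $\nabla v(\cdot,t)$ belongs to some class $\mathcal S^k(A)$.

We use standard facts from the calculus of variations [4, 11]. The function $v=v(\cdot,t)$ is semiconcave, and it is the minimum of the initial value plus the action over paths ending at $x$. Minimizers are Hamiltonian trajectories with initial momentum $\nabla v_0$. By conservation of energy their speeds are bounded, so $v$ is constant for large $|x|$. We subtract this constant.

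Cutting $[0,t]$ into $m$ short steps gives

$$v(x)=\min_zF(x,z),\qquad F(x,z)=v_0(z_0)+\sum_{i<m}\mathsf h(z_i,z_{i+1}),\qquad z_m=x .$$

Near the minimizing paths, the short-time action $\mathsf h$ is smooth, its mixed second derivative is invertible, and $F_{xx}$ is bounded. Two consequences follow.

- Distinct minimizers at $x$ have distinct final momenta $\nabla_xF$.
- If $F_{xz}w=0$ and $F_{zz}w=0$, then $w=0$. One solves backwards from the last block.

Choose $\delta>0$ so small that $\phi=\frac12|x|^2-\delta v$ is uniformly convex, and that $f=\frac12|x|^2-\delta F$ has $f_{xx}>0$ at all minimizing pairs. On the closed set of these pairs, the map $(x,z)\mapsto\nabla_xf\in\partial\phi(x)$ is proper and injective. Let $\mathcal C$ be its image, which is closed.

We claim that near every point $y_0$ there is a $C^k$ function which is at least $\phi^*$, and which equals $\phi^*$ on $\mathcal C$. If $|y_0|$ is large, take $\frac12|y|^2$. Otherwise, if $y_0\notin\mathcal C$, take a large constant.

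Suppose $y_0\in\mathcal C$, with preimage $(x_0,z_0)$. This pair is a critical point of $y_0\cdot x-f(x,z)$. It is nondegenerate, because $f_{zz}\le0$ and the second consequence above give

$$f_{zz}-f_{zx}f_{xx}^{-1}f_{xz}<0 .$$

For $y$ near $y_0$, let $(x(y),z(y))$ be the nearby critical point. The critical value has gradient $x(y)\in C^{k-1}$, so it is $C^k$. It equals $\phi^*(y)$ for $y\in\mathcal C$ near $y_0$.

The point $x'=\nabla\phi^*(y)$ is close to $x_0$, and $f(\cdot,z(y))$ is convex there. Hence

$$\phi^*(y)\le y\cdot x'-f(x',z(y))\le y\cdot x(y)-f(x(y),z(y)),$$

which proves the claim.

A partition of unity now gives a function $\psi\in C^k$ with $\psi\ge\phi^*$, with equality on $\mathcal C$, and with $\psi=\frac12|y|^2$ for large $|y|$. Every $\partial\phi(x)$ meets $\mathcal C$, so $\psi^*=\phi$. Thus $\delta\nabla v\in\mathcal S^k(A)$ for some $A$, and Theorem 1.2 applies. ∎

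## 10 Discussion

For the equations considered here, the edge model of [3] can be replaced by a hypothesis on the data alone. The price is the change of exponent from $2$ to $2k/(k+1)$, and Theorem 1.3 shows that every tight frame must pay it in its coefficient tails.

Several questions remain.

- We have not determined the power of the logarithm.
- The assumption $k\ge4$ is used in Section 7, and we make no claim for $k=3$.
- Theorem 1.2 is an a priori estimate. Unlike the one-dimensional theorem of [8], it does not exhibit a space that is invariant under the flow.
- The argument relies on a minimum principle in two dimensions. Higher dimensions, nonconvex Hamiltonians, and general scalar conservation laws or systems are not covered.
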